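# On the Convergence of Spectral Clustering on Arbitrary Metric Spaces: the Role of the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normalized spectral clustering with a similarity $\eta(\mathrm{dist}(x,y)/t)$, where $\eta$ is non-increasing, $\eta(0)=1$, $\eta(1)>0$ and $\eta(\infty)=0$. The data lie in a separable metric space, and we assume only that each ball of radius $t$ centered in the support has probability at least $v$. For every such $\eta$ we determine, up to a logarithmic factor, the worst-case sample size needed to estimate all eigenvalues of the limit Laplacian above a given small level with small relative error. The empirical Laplacian attains this bound. We also obtain a dichotomy. If $\eta(r)/\eta(r+1)$ is bounded, as for the Laplace kernel, then $nv/\log n\to\infty$ suffices for the relative convergence of all eigenvalues and, under a relative eigengap, for the convergence of the second eigenvector. For every other $\eta$, including the Gaussian kernel, both statements fail for suitable sequences of distributions on the real line, and no algorithm recovers their limit partitions.

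## 1 Introduction

Spectral clustering joins $n$ data points by edges weighted with a similarity function, and splits the points according to the second eigenvector of the graph Laplacian. Von Luxburg, Bousquet and Belkin (2004) proved that the normalized version converges for a fixed bounded similarity, if the degrees are bounded below and the second eigenvalue of the limit operator is simple and non-zero. Their theorem uses no geometry of the data space. Among the questions they left open are the following:

- How many sample points are needed before the empirical clustering can be trusted?
- If the similarity has a width $t$, how may $t$ shrink as $n$ grows?

The Laplacian eigenvalues that matter for clustering become small as $t$ shrinks, or as the clusters separate. Additive error bounds (von Luxburg et al., 2008; Rosasco et al., 2010) then say little, and relative bounds are needed. These have been obtained under geometric assumptions, mostly on manifolds (e.g., García Trillos et al., 2020; Calder and García Trillos, 2022). Burago et al. (2019) prove deterministic stability on metric measure spaces under volume conditions.

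The closest result is due to Divol (2026). Let $v$ be the smallest mass of a ball of radius $t$. He bounds the root mean square relative error of a small, well separated eigenvalue by a multiple of $(nv)^{-1/2}$. He assumes a compactly supported kernel, a coarse doubling condition and a coarse Poincaré inequality. For abstract graphs, expansion is known to survive vertex sampling up to constant or larger factors (Chen et al., 2022; Ferber et al., 2024).

In this paper we answer both questions with no assumption on the geometry. Take the similarity $\eta(\mathrm{dist}/t)$, with $\eta$ and $v$ as in the abstract, and let $\mu_j$ be the eigenvalues of the limit Laplacian at the same width $t$. We ask for estimates with

$$|\hat\mu_j-\mu_j|\le\varepsilon(\mu_j+s)\quad\text{for all }j,\tag{1}$$

that is, for relative accuracy down to the level $s$. Put

$$\Gamma(\sigma):=\sup_{r\ge0}\frac{\eta(r)}{\eta(r+1)+\sigma},\qquad \Gamma_{s,v}:=\min\Big\{\frac1s,\ \Gamma(sv)\Big\},\tag{2}$$

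with $0/0=0$. For small positive $v,s,\varepsilon$, every estimator needs a sample size of order

$$\frac{\Gamma_{s,v}}{v\,\varepsilon^2}$$

in the worst case (Theorem 9). With one additional factor $\log n$, the empirical Laplacian achieves (1) on every space (Theorem 8). The constants depend only on $\eta$. The case $s=0$ leads to the dichotomy (Theorem 10). The upper bounds come from a theorem about arbitrary measurable similarities (Theorem 6).

Several ingredients are borrowed. Cutting the spectrum at dyadic levels and using the flatness of the leading eigenvectors follows Bhattacharjee et al. (2024) and Swartworth and Woodruff (2025). Sampling rows and columns in turn after decoupling follows Rudelson and Vershynin (2007) and Tropp (2008). Our admissibility condition is modeled on the effective resistances of Spielman and Srivastava (2011).

## 2 Background and notations

Let $(\mathcal X,\mathcal B,P)$ be a probability space with $\mathcal B$ countably generated. Let $k\ge0$ be a bounded, measurable, symmetric similarity with degree function $d(x):=\int k(x,y)\,dP(y)>0$. We assume

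$$\kappa:=\sup_{x,y}k(x,y)/d(x)<\infty .$$

Then $\kappa\ge1$, and $h(x,y):=k(x,y)/\sqrt{d(x)d(y)}$ satisfies

$$|h|\le\kappa,\qquad \int h(x,y)^2\,dP(y)\le\kappa .\tag{3}$$

The integral operator $T$ on $L_2(P)$ with kernel $h$ is compact, $\|T\|=1$, and $T\sqrt d=\sqrt d$. With $\bar f:=f/\sqrt d$, the energy of $f$ is

$$\mathcal E(f):=\langle f,(I-T)f\rangle=\tfrac12\iint k(x,y)\big(\bar f(x)-\bar f(y)\big)^2\,dP(x)\,dP(y).$$

For $s\ge0$ we write $\|f\|_s^2:=\mathcal E(f)+s\|f\|^2$.

Let $X_1,\dots,X_n$ be drawn iid from $P$, with empirical degree function $d_n(x):=\frac1n\sum_jk(x,X_j)$. We identify $L_2(P_n)$ with $\mathbb R^n$, with inner product $\frac1n\sum_iu_iw_i$. Put

$$T_n:=\big(\tfrac1nh(X_i,X_j)\big)_{i,j},\qquad W:=\mathrm{diag}\big(d_n(X_i)/d(X_i)\big).$$

The normalized similarity matrix is $H_n':=W^{-1/2}T_nW^{-1/2}$, and the normalized Laplacian is $L_n':=I-H_n'$. Both can be computed from the sample. We also use $A_n:=W-T_n=W^{1/2}L_n'W^{1/2}$.

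For a compact self-adjoint $S$, let $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ be its positive eigenvalues with multiplicity, followed by zeros, and let $\lambda_{-j}(S):=-\lambda_j(-S)$. For $j\in\mathbb Z\setminus\{0\}$ put

$$\mu_j:=1-\lambda_j(T),\qquad\mu_{j,n}:=1-\lambda_j(H_n').$$

The orthonormal eigenfunctions of $T$ are denoted by $\Phi_j$, with $\Phi_1\propto\sqrt d$. The second unit eigenvector of $L_n'$, chosen orthogonal to $(\sqrt{d_n(X_i)})_i$, is $\Phi_n'$. The *limit partition* is given by the sign of $\Phi_2$.

Throughout, $n\ge3$, $z\ge\log n$ and

$$\delta:=\sqrt{\kappa z/n}.$$

The letters $C,c$ denote large and small constants, absolute unless stated otherwise. An estimate containing a constant $C$ holds *w.h.p.* if, for every $q\ge1$, some $C=C(q)$ makes its failure probability at most $e^{-qz}$. Since $n\le e^z$, polynomially many such estimates hold simultaneously. By $Y_1,\dots,Y_n$ we denote an independent copy of the sample.

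**Proposition 1 (Concentration and perturbation).**

1. **Bernstein's inequality** (Tropp, 2015, Theorem 7.3.1; Minsker, 2017). *Let $Z_1,\dots,Z_n$ be iid operators between separable Hilbert spaces with $\|Z\|\le b$ and $\|EZZ^*\|,\|EZ^*Z\|\le\omega$. Assume $E\|Z\|_{HS}^2\le n\omega$, which is automatic if one of the spaces has dimension at most $n$. Then w.h.p.*
$$\Big\|\frac1n\sum_iZ_i-EZ\Big\|\le C\big(\sqrt{\omega z/n}+bz/n\big).$$
*If $Z\succeq0$ and $\|EZ\|\le a$, the choice $\omega=ab$ gives $\|\frac1n\sum_iZ_i\|\le C(a+bz/n)$.*

2. **Decoupling** (de la Peña and Montgomery-Smith, 1995). *For measurable functions $f_{ij}$ with values in a Banach space and all $u>0$,*
$$\Pr\Big(\Big\|\sum_{i\ne j}f_{ij}(X_i,X_j)\Big\|>u\Big)\le C\Pr\Big(C\Big\|\sum_{i\ne j}f_{ij}(X_i,Y_j)\Big\|>u\Big).$$

3. **Symmetric matrices** (Bhatia, 1997; Horn and Johnson, 2013). *We have $|\lambda_j(S)-\lambda_j(S')|\le\|S-S'\|$ (Weyl). If $\|R^*R-I\|\le\epsilon<1$, then $|\lambda_j(RSR^*)-\lambda_j(S)|\le\epsilon|\lambda_j(S)|$ (Ostrowski). If $\Delta:=\lambda_m(S)-\lambda_{m+1}(S)>4\|S-S'\|$, the projections on the first $m$ eigenvectors of $S$ and $S'$ differ by at most $C\|S-S'\|/\Delta$ (Davis–Kahan).*

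**Lemma 2 (Sampling in two stages).** *Let $M(x)\succeq0$ be an operator on a space of dimension at most $n$, depending measurably on $x$ and on $Y_1,\dots,Y_n$. Suppose that $\|\int M\,dP\|\le Ca$ w.h.p., and that for each fixed $x$ we have $\|M(x)\|\le Cb$ w.h.p., with constants independent of $x$. Then w.h.p.*

$$\Big\|\frac1n\sum_iM(X_i)\Big\|\le C(a+bz/n).$$

*If moreover $\|M\|\le Cnb$ always, then w.h.p. this average is within $C(\sqrt{abz/n}+bz/n)$ of $\int M\,dP$.*

*Proof.* Let $M':=M\mathbb 1\{\|M\|\le Cb\}$. By the union bound, w.h.p. $M'(X_i)=M(X_i)$ for all $i$. Condition on the $Y_j$ and apply Bernstein's inequality to $M'$, using $\int M'dP\preceq\int M\,dP$. This proves the first claim.

The $P$-measure of $\{x:M'(x)\ne M(x)\}$ has expectation at most $e^{-qz}$, for any prescribed $q$. By Markov's inequality it is w.h.p. at most $n^{-2}$. The truncation then changes the integral by at most $Cb/n$, which proves the second claim. ∎

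## 3 Convergence of the normalized Laplacian

We first prove an additive bound, which settles the eigenvalues $\mu_j>1/2$. We then compare energies on the finite-dimensional space spanned by the leading eigenfunctions, and show that its complement has little effect. In this section $\delta\le c$.

### 3.1 Cutting the operator at a level

Fix $\theta\in[\delta,1]$. Let $F$ be the span of the $\Phi_l$ whose eigenvalues satisfy $|\lambda_l|\ge\theta$. We define these functions at every point by $\Phi_l=\lambda_l^{-1}T\Phi_l$. Put $\varphi_x:=\sum_l\Phi_l(x)\Phi_l$. Then $f(x)=\langle\varphi_x,f\rangle$ for $f\in F$, and $\int\varphi_x\otimes\varphi_x\,dP=I_F$. Since $T\varphi_x$ is the projection of $h(x,\cdot)$ on $F$, (3) gives

$$\|T\varphi_x\|^2\le\kappa,\qquad\|\varphi_x\|^2\le\kappa/\theta^2,\qquad\dim F\le\kappa/\theta^2\le n.$$

The remainder $g(x,y):=h(x,y)-\langle T\varphi_x,\varphi_y\rangle$ is symmetric, and $g_x:=g(x,\cdot)$ satisfies

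$$g_x\perp F,\qquad\|g_x\|^2\le\kappa,\qquad|g|\le2\kappa/\theta,\qquad\Big\|\int g_x\otimes g_x\,dP\Big\|\le\theta^2 .$$

Let $\rho:F\to L_2(P_n)$ be the restriction to the sample, and $G_n:=(\frac1ng(X_i,X_j))_{i,j}$. Then

$$T_n=\rho T\rho^*+G_n .$$

**Proposition 3 (The two parts of $T_n$).** *W.h.p., with constants independent of $\theta$:*

- (a) $\|\rho^*\rho-I\|\le C\delta/\theta$;
- (b) $\|G_n\|\le C\theta$;
- (c) $\|G_n\rho\|\le C\delta$;
- (d) $\|T_n\rho\Phi_l-\lambda_l\rho\Phi_l\|\le C\delta$ *for all* $\Phi_l\in F$.

*Proof.* (a) Apply Bernstein's inequality to $\varphi_{X_i}\otimes\varphi_{X_i}$ with $b=\omega=\kappa/\theta^2$. In particular $\|\rho\|\le C$, and the same holds for the restriction to the $Y_j$.

For (b) and (c) we decouple. The terms with $i=j$, before and after decoupling, contribute at most $C\kappa/(n\theta)\le C\delta$. It therefore suffices to bound the full sums with $g(X_i,Y_j)$ in place of $g(X_i,X_j)$.

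(b) Let $\xi_x:=(g(x,Y_j))_j\in\mathbb R^n$, with the normalized inner product. The squared norm of the decoupled matrix is $\|\frac1n\sum_i\xi_{X_i}\otimes\xi_{X_i}\|$. Bernstein's inequality gives, w.h.p.,

$$\Big\|\int\xi_x\otimes\xi_x\,dP\Big\|=\Big\|\frac1n\sum_jg_{Y_j}\otimes g_{Y_j}\Big\|\le C(\theta^2+\delta^2).$$

Its Hilbert–Schmidt condition holds because $\kappa^2\le n\kappa\theta^2$. For fixed $x$, the scalar case gives $\|\xi_x\|^2\le C(\kappa+\kappa\delta^2/\theta^2)\le C\kappa$. Now apply Lemma 2 with $a=\theta^2$ and $b=\kappa$.

(c) Let $\zeta_x:=\frac1n\sum_jg(x,Y_j)\varphi_{Y_j}\in F$. The squared norm of the decoupled operator is $\|\frac1n\sum_i\zeta_{X_i}\otimes\zeta_{X_i}\|$. The summands of $\zeta_x$ are centered because $g_x\perp F$. They have norm at most $2\kappa^{3/2}/\theta^2$ and second moment at most $\kappa^2/\theta^2$. Hence, for fixed $x$, w.h.p. $\|\zeta_x\|^2\le C\kappa$.

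Define $Z_y:F\to L_2(P)$ by $Z_yf:=f(y)g_y$. Then $\|\int\zeta_x\otimes\zeta_x\,dP\|=\|\frac1n\sum_jZ_{Y_j}\|^2$. We have $EZ=0$, $\|Z_y\|\le\kappa/\theta$, and

$$EZ^*Z=E\,\|g_Y\|^2\varphi_Y\otimes\varphi_Y\preceq\kappa I,\qquad EZZ^*=E\,\|\varphi_Y\|^2g_Y\otimes g_Y\preceq\kappa I.$$

So w.h.p. $\|\frac1n\sum_jZ_{Y_j}\|\le C(\delta+\delta^2/\theta)\le C\delta$. Apply Lemma 2 with $a=\delta^2$ and $b=\kappa$.

(d) The vector in question is $\rho T(\rho^*\rho-I)\Phi_l+G_n\rho\Phi_l$. Here $T\rho^*\rho\Phi_l$ is the average of the vectors $\Phi_l(X_i)T\varphi_{X_i}$. These have mean $T\Phi_l$, norm at most $\kappa/\theta$ and second moment at most $\kappa$. The claim follows from Bernstein's inequality and (c). ∎

### 3.2 Additive convergence

**Proposition 4 (Additive bounds).** *W.h.p. $\|W-I\|\le C\delta$, $\|T_n-H_n'\|\le C\delta$, and $\sup_j|\mu_{j,n}-\mu_j|\le C\delta$.*

*Proof.* Given $X_i$, the variables $k(X_i,X_j)/d(X_i)$ with $j\ne i$ are independent, lie in $[0,\kappa]$ and have mean 1. The term $j=i$ contributes at most $\kappa/n$ to $W_{ii}$. Bernstein's inequality gives the first claim, and the second follows because $\|H_n'\|\le1$. It remains to compare $T_n$ with $T$.

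Assume that (a)–(c) hold, with a common constant $K\ge1$, for all dyadic $\theta\in[2K\delta,1]$. For such $\theta$ let $\Pi$ be the orthogonal projection on $\rho F$. By (a) and (c), $\|G_n\Pi\|\le C\delta$. Hence $T_n$ is within $C\delta$ of the orthogonal direct sum

$$S:=\rho T\rho^*+(I-\Pi)G_n(I-\Pi),$$

whose second summand has norm at most $K\theta$.

Fix $j\ge1$ and let $\lambda:=\lambda_j(T)$. If $\lambda\ge8K^2\delta$, choose $\theta\in(\lambda/4K,\lambda/2K]$. By Ostrowski's theorem, $\lambda_j(\rho T\rho^*)$ is within $K\delta\lambda/\theta\le4K^2\delta$ of $\lambda$. It is therefore at least $\lambda/2\ge K\theta$, so it equals $\lambda_j(S)$.

If $\lambda<8K^2\delta$, choose $\theta\in[2K\delta,4K\delta)$. Then $0\le\lambda_j(S)\le\max\{3\lambda/2,K\theta\}\le C\delta$. In both cases Weyl's inequality gives $|\lambda_j(T_n)-\lambda|\le C\delta$. Negative indices are treated in the same way. ∎

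### 3.3 Convergence of the energy on $F$

Call a number $\Theta\ge\kappa$ **$s$-admissible** if for every $f\in L_2(P)$ there is a function $f^\circ:\mathcal X\to\mathbb R$ such that, at all points,

$$\int k(x,y)\big(\bar f(y)-f^\circ(x)\big)^2dP(y)\le\Theta\|f\|_s^2,\qquad k(x,y)\big(f^\circ(x)-f^\circ(y)\big)^2\le\Theta^2\|f\|_s^2 .\tag{4}$$

One may think of $f^\circ(x)$ as the value given to a new vertex at $x$. The first inequality limits the energy added by one new vertex, and the second limits the energy of an edge between two new vertices. In the sample these carry the weights $1/n$ and $1/n^2$, which explains the two powers of $\Theta$.

**Proposition 5 (Energy and residual).** *Let $s>0$, let $\Theta$ be $s$-admissible, and let $\epsilon:=\sqrt{\Theta z/n}\le1$. W.h.p., with constants depending on $\theta$, all $f\in F$ satisfy*

$$|\langle\rho f,A_n\rho f\rangle-\mathcal E(f)|\le C\epsilon\|f\|_s^2,\qquad\|A_n\rho f-\rho(I-T)f\|\le C\epsilon\|f\|_s .$$

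*Proof.* *Pointwise bounds.* Let $f\in F$. By Jensen's inequality and (4),

$$\big(Tf(x)-\sqrt{d(x)}f^\circ(x)\big)^2\le\Theta\|f\|_s^2.$$

Since $(I-T)f\in F$, we also have $(f(x)-Tf(x))^2\le\kappa\theta^{-2}\|(I-T)f\|^2\le2\kappa\theta^{-2}\mathcal E(f)$. Together these give

$$d(x)\big(\bar f(x)-f^\circ(x)\big)^2\le C\Theta\|f\|_s^2.\tag{5}$$

Equip $F$ with the norm $\|\cdot\|_s$. Let $e(x,y)\in F$ represent the functional $f\mapsto\sqrt{k(x,y)/2}\,(\bar f(x)-\bar f(y))$. Put

$$M(x,y):=e(x,y)\otimes e(x,y),\qquad M_1(x):=\int M(x,y)\,dP(y),\qquad M_0:=\int M_1\,dP.$$

The operator $M_0$ represents $\mathcal E$. From (4), (5), the triangle inequality and $k(x,y)\le\kappa\min\{d(x),d(y)\}$ we obtain

$$\|M(x,y)\|\le C\Theta^2,\qquad\|M_1(x)\|\le C\Theta,\qquad\|M_0\|\le1 .$$

*The energy.* The form $\langle\rho f,A_n\rho f\rangle$ is represented by $n^{-2}\sum_{i\ne j}M(X_i,X_j)$. We decouple the kernel $M-M_0$. The terms with $i=j$ are harmless, since $\|M_0\|/n\le\epsilon^2$ and, by Bernstein's inequality,

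$$\Big\|n^{-2}\sum_iM(X_i,Y_i)\Big\|\le\frac Cn\Big(1+\frac{\Theta^2z}n\Big)\le C\epsilon^2 .\tag{6}$$

Let $\hat M(x):=\frac1n\sum_jM(x,Y_j)$. For fixed $x$, w.h.p. $\|\hat M(x)\|\le C(\Theta+\Theta^2z/n)\le C\Theta$, and always $\|\hat M(x)\|\le C\Theta^2\le Cn\Theta$. Moreover $\int\hat M\,dP=\frac1n\sum_jM_1(Y_j)$ is w.h.p. within $C\epsilon$ of $M_0$. Lemma 2 with $a=1$ and $b=\Theta$ shows that $\frac1n\sum_i\hat M(X_i)$ is within $C\epsilon$ of $M_0$. This proves the first inequality.

*The residual.* Put $\psi(x,y):=\sqrt{2k(x,y)/d(x)}\,e(x,y)$ and $\psi_f:=\langle\psi,f\rangle_s$. A direct computation gives

$$(A_n\rho f)_i=\frac1n\sum_j\psi_f(X_i,X_j),\qquad(I-T)f(x)=\int\psi_f(x,y)\,dP(y).$$

So the residual is formed with the centered kernel $\psi(x,y)-\int\psi(x,\cdot)\,dP$, which we decouple.

Before decoupling, the terms with $i=j$ give $-\frac1n\rho(I-T)f$, of norm at most $C\|f\|_s/n$. After decoupling they give in addition the vector $(\frac1n\psi_f(X_i,Y_i))_i$. By (6), its squared norm is at most $(2\kappa/n)C\epsilon^2\|f\|_s^2$. It remains to bound $\frac1n\sum_i\zeta_{X_i}\otimes\zeta_{X_i}$ by $C\epsilon^2$, where now

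$$\zeta_x:=\frac1n\sum_j\psi(x,Y_j)-\int\psi(x,y)\,dP(y).$$

We have $\|\psi\|_s\le C\sqrt\kappa\,\Theta$ and $\int\|\psi(x,y)\|_s^2\,dP(y)\le C\Theta^2$. Thus, for fixed $x$, w.h.p. $\|\zeta_x\|_s\le C\sqrt\Theta(\epsilon+\epsilon^2)\le C\sqrt\Theta$.

Define $Z_y:F\to L_2(P)$ by $Z_yf:=\psi_f(\cdot,y)$, so that

$$\Big\|\int\zeta_x\otimes\zeta_x\,dP\Big\|=\Big\|\frac1n\sum_jZ_{Y_j}-EZ\Big\|^2.$$

From $Z_y^*Z_y\preceq2\kappa M_1(y)$ we get $\|Z_y\|\le C\Theta$ and $\|EZ^*Z\|\le2\kappa$. For $u\in L_2(P)$, the Cauchy–Schwarz inequality gives

$$\|Z_y^*u\|_s^2\le\|M_1(y)\|\int u(x)^2\,\frac{2k(x,y)}{d(x)}\,dP(x).$$

Integrating over $y$ yields $\|EZZ^*\|\le C\Theta$. Hence w.h.p. $\|\int\zeta_x\otimes\zeta_x\,dP\|\le C\epsilon^2$. Lemma 2 with $a=\epsilon^2$ and $b=\Theta$ completes the proof. ∎

### 3.4 Convergence of the eigenvalues and eigenvectors

**Theorem 6 (Relative convergence).** *Let $s\ge0$, let $\Theta$ be $s$-admissible, and suppose $\epsilon:=\sqrt{\Theta z/n}\le c$. Each of the following holds with probability at least $1-e^{-z}$.*

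1. *For all $j$, $\ |\mu_{j,n}-\mu_j|\le C\epsilon(\mu_j+s)$.*
2. *Let $m\ge1$ satisfy $\mu_{m+1}>0$ and $\mu_{m+1}\ge s$. Put $\gamma:=1-\mu_m/\mu_{m+1}$ and suppose $\epsilon\le c\gamma$. Then each of $\rho\Phi_1,\dots,\rho\Phi_m$ lies within $C\epsilon/\gamma$ of the span of the first $m$ eigenvectors of $L_n'$. For $m=2$,*
$$\min_\pm\|\Phi_n'\pm\rho\Phi_2\|_{L_2(P_n)}\le C\epsilon/\gamma .$$

*Proof.* An $s$-admissible number is admissible at all larger levels, and the event in part 1 decreases as $s\downarrow0$. So we may assume $s>0$. Note that $\delta\le\epsilon$. Let $K\ge1$ be the constant of Proposition 3, and fix $\theta:=1/(4K)$.

For $w\perp\rho F$ we have $T_nw=G_nw$. The compression $B$ of $A_n$ to $(\rho F)^\perp$ therefore satisfies $B\succeq(1-C\delta-\frac14)I\succeq\frac23I$. On $F\oplus(\rho F)^\perp$, where $F$ carries the $L_2(P)$-norm, define

$$N:=(I-T)|_F\oplus B,\qquad J(f,w):=W^{1/2}(\rho f+w).$$

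The eigenvalues of $N$ below $2/3$ are exactly those of $I-T$. The map $J$ is a bijection onto $L_2(P_n)$ with $\|J^*J-I\|\le C\delta$. Since $w\perp\rho(I-T)f$,

$$\langle J(f,w),L_n'J(f,w)\rangle=\langle\rho f,A_n\rho f\rangle+2\langle A_n\rho f-\rho(I-T)f,\,w\rangle+\langle w,Bw\rangle .$$

By Proposition 5, the middle term is at most $C\epsilon\|f\|_s\|w\|\le C\epsilon(\|f\|_s^2+\langle w,Bw\rangle)$ in absolute value. The same proposition controls the first term, so

$$(1-C\epsilon)(N+s)\preceq J^*(L_n'+s)J\preceq(1+C\epsilon)(N+s).\tag{7}$$

If $\mu_j\le1/2$, part 1 follows from (7) and the min–max principle. If $\mu_j>1/2$, it follows from Proposition 4.

For part 2 take $s=\mu_{m+1}\le1$, and suppose first that $\mu_m\le1/2$. Let $O$ be the unitary factor in the polar decomposition of $J$, so that $\|J-O\|\le C\delta$. Inverting (7) gives

$$\|(L_n'+s)^{-1}-O(N+s)^{-1}O^*\|\le C\epsilon/s.$$

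The $(m+1)$-th smallest eigenvalue of $N$ is at least $\min\{s,2/3\}\ge\mu_m+\gamma s/6$. Hence $(N+s)^{-1}$ has a gap of at least $\gamma/(24s)$ after its $m$-th largest eigenvalue. The claim follows from the Davis–Kahan theorem and $\|O(\Phi_j,0)-\rho\Phi_j\|\le C\delta$.

Now suppose $\mu_m>1/2$. Then $\lambda_m(T)\ge\lambda_m(T)-\lambda_{m+1}(T)\ge\gamma/2$, and we use Proposition 3 with $\theta=\lambda_m(T)$. By (d) and Proposition 4, $\|(H_n'-\lambda_j(T))\rho\Phi_j\|\le C\delta$ for $j\le m$. All eigenvalues of $H_n'$ after the $m$-th are at most $\lambda_m(T)-\gamma/4$. So the component of $\rho\Phi_j$ along their eigenvectors has norm at most $C\delta/\gamma$.

Finally let $m=2$. In both cases, (a) shows that $\rho\Phi_1$ and $\rho\Phi_2$ are orthonormal up to $C\delta/\gamma$. The first eigenvector of $L_n'$ is proportional to $W^{1/2}\rho\Phi_1$, so the component of $\rho\Phi_2$ along it is at most $C\delta/\gamma$. Thus $\rho\Phi_2$ is within $C\epsilon/\gamma$ of a multiple of $\Phi_n'$, and its norm is within $C\delta/\gamma$ of 1. ∎

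Part 2 also controls the partitions. For every $\xi>0$, the fraction of sample points on which the empirical and the limit partition disagree is at most $P_n(|\Phi_2|\le\xi)+(C\epsilon/(\gamma\xi))^2$.

For $0<s\le1$, the choice $f^\circ=0$ in (4) shows that

$$\kappa/s\ \text{ is always }s\text{-admissible},\tag{8}$$

because $\int k(x,y)\bar f(y)^2\,dP(y)\le\kappa\|f\|^2$. This gives a bound that involves nothing but $\kappa$.

**Corollary 7 (Square roots of the eigenvalues).** *If $\delta\le c$, then with probability at least $1-e^{-z}$,*

$$\sup_j\big|\sqrt{\mu_{j,n}}-\sqrt{\mu_j}\,\big|\le C\sqrt{\kappa z/n}.$$

*Proof.* Apply Theorem 6 and (8), with $2z$ in place of $z$, to the at most $n$ dyadic values $s\in[C\delta^2,1]$. For each $j$ choose $s$ comparable to $\max\{\mu_j,\delta^2\}$. This gives $|\mu_{j,n}-\mu_j|\le C(\delta\sqrt{\mu_j}+\delta^2)$. If $\mu_j\ge\delta^2$, divide by $\sqrt{\mu_j}$. Otherwise both square roots are at most $C\delta$. ∎

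## 4 The sample size on a metric space

From now on $(\mathcal X,\mathrm{dist})$ is a separable metric space and is the support of $P$. A *profile* is a non-increasing function $\eta:[0,\infty)\to[0,1]$ with $\eta(0)=1$, $\alpha:=\eta(1)>0$ and $\eta(r)\to0$ as $r\to\infty$. The similarity is $k(x,y)=\eta(\mathrm{dist}(x,y)/t)$.

We assume that all closed balls satisfy $P(B(x,t))\ge v>0$. Then $d\ge\alpha v$ and $\kappa\le1/(\alpha v)$. Recall $\Gamma_{s,v}$ from (2).

**Theorem 8 (Upper bound).** *Let $s\in[0,1]$ with $\Gamma_{s,v}<\infty$. Then $3\Gamma_{s,v}/(\alpha v)$ is $s$-admissible, so both parts of Theorem 6 apply. In particular, if $0<\varepsilon\le1$ and*

$$n\ge\frac C\alpha\cdot\frac{\Gamma_{s,v}\,z}{v\,\varepsilon^2},$$

*then the eigenvalues $\mu_{j,n}$ satisfy (1) with probability at least $1-e^{-z}$.*

*Proof.* By (8), it suffices to show that $3\Gamma/(\alpha v)$ is admissible, where $\sigma:=sv$ and $\Gamma:=\Gamma(\sigma)$. Taking $r=0$ in (2) shows $\Gamma\ge1/2$, so this number is at least $\kappa$.

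Let $f^\circ(x)$ be the mean of $\bar f$ over $B(x,t)$. For $u\in B(x,t)$ and $w\in B(y,t)$, the triangle inequality and (2) give

$$k(x,y)\le\Gamma\,(k(u,y)+\sigma),\qquad k(x,y)\le3\Gamma^2(k(u,w)+\sigma).$$

Since $d\ge\alpha v$,

$$Q:=\iint(k(u,w)+\sigma)\big(\bar f(u)-\bar f(w)\big)^2dP(u)\,dP(w)\le2\mathcal E(f)+2\sigma\!\int\bar f^{\,2}dP\le\frac2\alpha\|f\|_s^2 .$$

By Jensen's inequality, the two left-hand sides in (4) are at most $\Gamma Q/v$ and $3\Gamma^2Q/v^2$. This proves (4). ∎

The next theorem shows that the factor $\Gamma_{s,v}$ cannot be avoided by any method.

**Theorem 9 (Lower bound).** *For every profile $\eta$ there is $c_\eta>0$ with the following property. Let $0<v,s,\varepsilon\le c_\eta$ and*

$$n\le c_\eta\frac{\Gamma_{s,v}}{v\,\varepsilon^2}.$$

*Then there are two distributions on the real line, each with at most four atoms and with ball masses at least $v$ for $t=1$, such that no estimator satisfies (1) with probability greater than $3/4$ under both.*

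*Proof.* We use the two-point method (cf. Tsybakov, 2009). We place a few atoms of total mass at most $3/4$ and put the remaining mass on one distant atom. As its distance tends to infinity, the Laplacian spectrum tends to that of the near atoms, with one additional eigenvalue 0. The final inequality (9) is strict, so we may compute in this limit.

The distribution $P'$ arises from $P$ by raising the mass $p$ of one near atom to $(1+A\varepsilon)p$, at the expense of the distant atom. Here $A$ is a large constant depending on $\eta$, and $A\varepsilon\le1$. We will have $p\le C_\eta v/\Gamma_{s,v}$, and the $\chi^2$-divergence of $P'$ from $P$ is at most $5A^2\varepsilon^2p$. For small $c_\eta$, Pinsker's inequality then bounds the total variation distance between the two sample distributions by $1/2$. It therefore suffices to find an index $j$ with

$$|\mu_j'-\mu_j|>\varepsilon(\mu_j+\mu_j'+2s).\tag{9}$$

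*Case 1: $\Gamma_{s,v}\ge108/\alpha^2$.* Choose $r$ such that $\beta_0:=\eta(r)$ and $\beta_1:=\eta(r+1)$ satisfy $(\beta_1+sv)/\beta_0\le2/\Gamma(sv)$. The case assumption forces $r>0$. Put the masses $v$, $p$ and $m:=\min\{v/\beta_0,1/4\}$ at the points $0$, $1$ and $r+1$. All balls then have mass at least $v$.

We take $p=p_0:=3v/\Gamma_{s,v}$ for $P$, and carry out the estimates for all $p\in[p_0,2p_0]$. On this interval

$$\frac{\beta_1}{\beta_0}+s\max\Big\{1,\frac v{\beta_0}\Big\}\le\frac pv\le\frac{\alpha^2}{18}.\tag{10}$$

The three degrees are

$$d_1=v+p\alpha+m\beta_1\in[v,3v],\qquad d_2=v\alpha+p+m\beta_0\in[\alpha v,3v],\qquad d_3=v\beta_1+p\beta_0+m\in[m,3m].$$

Let $V:=vd_1+pd_2+md_3\ge m^2$. The product of the two non-zero Laplacian eigenvalues is the sum of the principal $2\times2$ minors, which equals

$$D(p)=\frac{V\,(p\alpha\beta_0+v\alpha\beta_1+m\beta_0\beta_1)}{d_1d_2d_3}.$$

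By (10), $D(p)\ge\frac\alpha{27}\cdot\frac{m\beta_0}v\cdot\frac pv\ge\alpha s/108$. Laplacian eigenvalues are at most 2, so both non-zero eigenvalues are at least $\alpha s/216$.

Also by (10), $v\alpha\beta_1+m\beta_0\beta_1\le2v\beta_1\le2p\beta_0$. Since $V$ increases with $p$,

$$p\,\frac{d}{dp}\log D\ \ge\ \frac\alpha{\alpha+2}-\frac{3p}{\alpha v}\ \ge\ \frac\alpha6 .$$

Passing from $P$ to $P'$ thus raises $\log D$ by at least $\alpha A\varepsilon/12$. Now $D=\prod_{j\ne1,2}\mu_j$, and at most four of these factors differ between $P$ and $P'$. Hence some $j$ has $\mu_j'\ge(1+\alpha A\varepsilon/48)\mu_j$ and $\mu_j\ge\alpha s/216$. For large $A$ this gives (9).

*Case 2: $\Gamma_{s,v}<108/\alpha^2$.* A profile with values in $\{0,1\}$ has $\Gamma_{s,v}=1/s$, which is excluded for small $s$. So we can fix $r$, depending only on $\eta$, with $\beta:=\eta(r)\in(0,1)$. Put the masses $v$ and $p=xv$ at distance $r$, with $x=2$ for $P$. The non-zero Laplacian eigenvalue is

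$$\mu_3=\frac{\beta x}{1+\beta x}+\frac\beta{x+\beta}<1 .$$

Its derivative in $x$ is $\beta(1+\beta x)^{-2}-\beta(x+\beta)^{-2}$, which is bounded below by a positive constant on $[2,4]$. For large $A$ this gives (9). ∎

For the usual kernels, $\Gamma_{s,v}$ has the following order.

| Profile | Order of $\Gamma_{s,v}$ |
|---|---|
| Laplace $e^{-r}$, Matérn $(1+r)e^{-r}$, Student $(1+r^2)^{-a}$ | $1$ |
| Gaussian $e^{-r^2}$ | $\min\{1/s,\ \exp(2\sqrt{\log(1/(sv))})\}$ |
| any compactly supported profile | $1/s$ |

For the Gaussian, the quotient in (2) is comparable to $\min\{e^{2r+1},e^{-r^2}/\sigma\}$, and the two terms meet at $(r+1)^2=\log(1/\sigma)$.

As an illustration, fix a small $\varepsilon$ and let $s=n^{-a}$ with $0<a<1$. With the Laplace kernel, a multiple of $\log n$ expected points per ball is enough. With the Gaussian kernel the critical number is $\exp\big((2+o(1))\sqrt{(1+a)\log n}\big)$. With a compactly supported kernel it is $n^{a+o(1)}$.

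## 5 Which kernels converge on every space

We now let the space, the distribution and the width depend on $n$. Call such a sequence *well sampled* if its ball masses $v_n$ satisfy $nv_n/\log n\to\infty$.

The logarithm in this definition is needed. Take $1/v$ distant atoms of mass $v$. If $nv\le\frac12\log(1/v)$, the sample misses one of them with probability tending to one as $v\to0$. Then $\mu_{1/v,n}=1$, although $\mu_{1/v}$ is close to 0.

**Theorem 10 (Dichotomy).** *For a profile $\eta$ the following are equivalent.*

1. *There is $\Gamma<\infty$ with $\eta(r)\le\Gamma\,\eta(r+1)$ for all $r\ge0$.*
2. *For every well sampled sequence, $\sup_j|\mu_{j,n}/\mu_j-1|\to0$ almost surely. Here the quotient $0/0$ is read as 1.*
3. *For every well sampled sequence with $\mu_3>0$ and $\limsup\mu_2/\mu_3<1$, we have $\min_\pm\|\Phi_n'\pm\rho\Phi_2\|_{L_2(P_n)}\to0$ almost surely.*

*If condition 1 fails, then for every $n$ there are two distributions on the real line, with $t=1$, $v\ge1/4$ and $\mu_2\le\mu_3/2$, such that every algorithm outputs a wrong limit partition with probability at least $0.45$ under one of them.*

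*Proof.* Condition 1 says that $\Gamma_{0,v}<\infty$. Statements 2 and 3 then follow from Theorems 8 and 6 with $s=0$ and $z=2\log n$, and from the Borel–Cantelli lemma.

Suppose that condition 1 fails. Then there are $r\ge1$ with $\eta(r)>0$ for which $\tau:=n\,\eta(r+1)/\eta(r)$ is as small as we like. Put $p:=1/(10n)$, and place the mass $(1-p)/3$ at each of the points

$$x_1=0,\qquad x_2=r+1,\qquad x_3=2r+2.$$

The remaining mass $p$ sits at $y=1$ under $P$, and at the mirror point $2r+1$ under $P'$. All balls have mass at least $1/4$. All degrees are at most 1, and those of the $x_i$ are at least $1/4$.

Consider $P$. Every other atom is at distance at least $r+1$ from $x_3$. Testing with the indicator of $x_3$ gives $\mu_2\le C\eta(r+1)$. On the other hand, every $f$ satisfies

$$\mathcal E(f)\ge\frac{p\,\eta(r)}4\Big[\big(\bar f(x_1)-\bar f(y)\big)^2+\big(\bar f(y)-\bar f(x_2)\big)^2\Big].\tag{11}$$

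Applying this on the subspace $\bar f(x_1)=\bar f(x_3)=0$, of codimension two, gives $\mu_3\ge c\,p\,\eta(r)$. Hence $\mu_2/\mu_3\le C\tau$.

By (11), $\bar\Phi_2$ varies by at most $C\sqrt\tau$ on $\{x_1,y,x_2\}$. Also $\Phi_2$ has norm 1 and is orthogonal to $\sqrt d$. For small $\tau$ it therefore has one sign at $x_1,x_2$ and the opposite sign at $x_3$, with $|\Phi_2(x_i)|\ge c$. So the limit partition of $P$ is $\{x_1,x_2\}\,|\,\{x_3\}$. By symmetry, that of $P'$ is $\{x_1\}\,|\,\{x_2,x_3\}$.

With probability $(1-p)^n\ge0.9$ the sample avoids the light atom, and on this event it has the same law under $P$ and $P'$. This proves the last assertion.

With probability tending to one, each $x_i$ is drawn at least $n/4$ times. An eigenvector close to $\pm\rho\Phi_2$ would then reveal the limit partition, by a majority vote on each atom. So statement 3 fails. Finally, on a sample that avoids the light atom and contains each $x_i$ at least $n/4$ times, testing with the three indicators gives $\mu_{3,n}\le C\eta(r+1)\le C\tau\mu_3$. So statement 2 fails as well. ∎

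Under condition 1, sampling adds nothing to the limit $t\to0$. Suppose that for a fixed $P$ the rescaled eigenvalues $a_t\mu_j(t)$ converge, for whatever constants $a_t$. Then $a_{t_n}\mu_{j,n}$ has the same limit along every well sampled sequence of widths $t_n\to0$.

**Example.** The failure of the Gaussian kernel does not depend on atoms or on a varying $P$. Let $P$ be uniform on $[0,1]\cup[2,3]$ and $t=n^{-2/3}$, so that $nv\ge n^{1/3}/2$.

Cut the two intervals into equal cells of length between $t^2/2$ and $t^2$. Within a cell and between consecutive cells, including the two that face the gap, $k\ge e^{-1/t^2-8}$. Comparing the means of $\bar f$ on consecutive cells gives $\mu_2\ge c\,t^Ce^{-1/t^2}$.

With probability tending to one, each interval contains at least $n/3$ sample points and the two groups are at distance at least $1+n^{-7/6}$. Testing with the indicator of one group then gives $\mu_{2,n}\le Cn\,e^{-1/t^2-2n^{1/6}}$. Thus $\mu_{2,n}/\mu_2\to0$ in probability. With the Laplace kernel the same ratio tends to 1.

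The obstruction in these examples is a gap in the support. On connected spaces of polynomial volume growth it disappears, which explains why it is not seen on connected manifolds.

**Proposition 11 (Connected spaces).** *Let $\eta$ decay faster than every power. Suppose there is $A\ge1$ such that for all $x$ and all $r\ge1$:*

- *$P(B(x,rt))\le Ar^A\,P(B(x,t/3))$;*
- *every point of $B(x,rt)$ is joined to $x$ by a chain of at most $Ar^A$ steps of length at most $t/3$.*

*Then $C/v$ is $0$-admissible, with $C$ depending only on $A$ and $\eta$.*

*Proof.* Let $m(x):=P(B(x,t/3))\ge v/A$, and let $f^\circ(x)$ be the mean of $\bar f$ over $B(x,t/3)$. If $\mathrm{dist}(x,x')\le t/3$, then $k\ge\alpha$ on the product of the two balls. Hence

$$\big(f^\circ(x)-f^\circ(x')\big)^2\le\frac{2\mathcal E(f)}{\alpha\,m(x)m(x')}.$$

Let $y\in B(x,rt)$. By the volume condition, every point $x'$ of a chain from $x$ to $y$ has $m(x')\ge c\,r^{-C}m(x)$. Summing along the chain gives $(f^\circ(x)-f^\circ(y))^2\le Cr^C\mathcal E(f)/m(x)^2$. By the decay of $\eta$, this proves the second inequality in (4).

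Summing over the shells $(r-1)t\le\mathrm{dist}(x,y)\le rt$, $r\in\mathbb N$, also gives

$$\int k(x,y)\big(f^\circ(y)-f^\circ(x)\big)^2dP(y)\le C\mathcal E(f)/m(x).$$

Finally, Jensen's inequality gives $\int(\bar f-f^\circ)^2dP\le2A\,\mathcal E(f)/(\alpha v)$. These two bounds prove the first inequality in (4). ∎

On such spaces, Theorem 6 gives the relative error $C\sqrt{z/(nv)}$ for all eigenvalues at once, also for Gaussian and compactly supported kernels. This covers, for instance, the Sierpiński gasket and carpet with their natural measures. In contrast to Divol (2026), we need neither a Poincaré inequality nor an eigengap for the eigenvalues. His bound, for a slightly differently normalized Laplacian, is in mean square and has no logarithm.

## 6 Discussion

If only the masses of balls are known, the sample size needed for the spectrum of the normalized Laplacian is governed by one feature of the kernel: how much it can drop when a point moves by one width. When this drop is bounded, a logarithmic number of points per ball suffices on every separable metric space. When it is unbounded, a set too light to be sampled can decide where the limit partition lies. This is a worst-case statistical reason to prefer kernels such as the Laplace kernel when the support may have gaps. It does not say which kernel has the more useful limit partition.

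Von Luxburg et al. (2004) observed that uniform convergence on the unit ball of $L_2(P)$ is too much to ask, and suggested passing to a smaller set of functions. The space $F$ plays this role here. Its elements are defined pointwise, and its dimension is at most a constant times $\kappa$. By (7), it carries the small eigenvalues of the empirical Laplacian up to a factor close to one.

Three limitations should be kept in mind. Theorems 8 and 9 differ by a factor $\log n$, and we have not determined the exact logarithmic term. We compare the sample with the limit operator at the same width, so identifying the limit of that operator as $t\to0$ remains a separate, deterministic problem. Finally, the assumption $v>0$ excludes unbounded supports. It would be interesting to know whether widths chosen locally from the data can remove this assumption while keeping the relative bounds.

## Bibliography

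R. Bhatia. *Matrix Analysis*. Springer, New York, 1997.

R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. *Algorithmica*, 86, 2024.

D. Burago, S. Ivanov, and Y. Kurylev. Spectral stability of metric-measure Laplacians. *Israel Journal of Mathematics*, 232, 2019.

J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Applied and Computational Harmonic Analysis*, 60, 2022.

Y. Chen, S. Khanna, and H. Li. On weighted graph sparsification by linear sketching. arXiv:2209.07729, 2022.

V. H. de la Peña and S. J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Annals of Probability*, 23, 1995.

V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

A. Ferber, J. Han, D. Mao, and R. Vershynin. Hamiltonicity of sparse pseudorandom graphs. arXiv:2402.06177, 2024.

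N. García Trillos, M. Gerlach, M. Hein, and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Foundations of Computational Mathematics*, 20, 2020.

R. Horn and C. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters*, 127, 2017.

L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *Journal of Machine Learning Research*, 11, 2010.

M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 54, 2007.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

W. Swartworth and D. Woodruff. Tight sampling bounds for eigenvalue approximation. In *Proceedings of SODA*, 2025. arXiv:2411.03227.

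J. Tropp. Norms of random submatrices and sparse approximation. *Comptes Rendus Mathématique*, 346, 2008.

J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. *Annals of Statistics*, 36(2):555–586, 2008.

U. von Luxburg, O. Bousquet, and M. Belkin. On the convergence of spectral clustering on random samples: the normalized case. In *Proceedings of COLT*, 2004.
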